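# Sharp inapproximability of optimal Armijo step sizes in a large-update interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam's large-update method for semidefinite optimization uses a kernel function with a cotangent barrier term. With its default step size it takes $O(n^{3/4}\log\frac n\epsilon)$ iterations. We ask how much can be gained by fitting the step sizes to the instance, when the other parameters are prescribed and the primal and dual step sizes are equal. For steps satisfying an Armijo condition and every $\eta>0$, it is NP-hard to distinguish instances on which $n^{\eta}$ iterations suffice from instances that require $n^{3/4-\eta}$. This holds even from a start on the central path. The default step is within a factor $O(n^{3/4})$ of the optimum, so the exponent is sharp. For the logarithmic kernel the sharp exponent is $1$, and all positive strictly feasible steps may be allowed. For the cotangent kernel with such unrestricted steps we obtain the hardness exponent $1/3$, using an off-center start and a threshold between $n^{2/3}$ and $n$.

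**Keywords** Kernel function · Interior-point algorithm · Semidefinite optimization · Step size · Hardness of approximation

**AMS Subject Classifications** 90C22 · 90C51 · 68Q17

## 1 Introduction

We consider the semidefinite optimization (SDO) problem

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{P}$$

and its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

All matrices lie in the space $\mathbf S^n$ of symmetric matrices of order $n$, and the $A_i$ are linearly independent. The identity matrix is written $E$. The central path consists of the strictly feasible pairs with $XS=\mu E$, $\mu>0$.

A kernel function $\psi$ is a strictly convex function on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ that tends to infinity at $0$ and at $\infty$. For a strictly feasible pair, let $P\succ0$ be the Nesterov–Todd scaling matrix [13], defined by $PSP=X$. Put $D=P^{1/2}$ and $V=DSD/\sqrt\mu$. The kernel gives two proximity measures,

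$$\Psi=\operatorname{Tr}\psi(V),\qquad \delta=\tfrac12\|\psi'(V)\|_F,$$

and a search direction, which is the unique solution of

$$A_i\bullet\Delta X=0,\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad \Delta X+P\Delta SP=-\sqrt\mu\,D\psi'(V)D.\tag{1}$$

**Algorithm 1**

> **Input:** $\epsilon>0$, $\theta\in(0,1)$, $\tau\ge1$, and a strictly feasible $(X^0,y^0,S^0)$ with $\Psi\le\tau$ at $\mu=1$.
>
> While $n\mu\ge\epsilon$, perform an outer iteration:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi>\tau$, solve (1), choose $\alpha>0$ preserving strict feasibility, and add $\alpha(\Delta X,\Delta y,\Delta S)$ to $(X,y,S)$.

We work in the large-update regime, where $\theta$ is fixed and $1\le\tau\le n$. Kheirfam [10] analyzed the kernel

$$\psi_{\cot}(v)=\frac{v^2-1}{2}+\frac4\pi\cot\frac{\pi v}{1+v}$$

and obtained the bound $O(n^{3/4}\log\frac n\epsilon)$ with an explicit default step size. The introduction of [10] singles out the question of which parameters and step sizes minimize the number of iterations. We study the step-size part of that question, instance by instance.

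### 1.1 The step-size problem

A *run* is a terminating execution of Algorithm 1 in exact arithmetic. Its *length* is the number of inner iterations, which we also call steps. Let $K_*$ be the least length of a run. For $0<\sigma\le1$, let $K_\sigma$ be the least length of a run in which every step satisfies

$$\Psi^+\le\Psi-\sigma\alpha\delta^2,\tag{2}$$

where the superscript $+$ denotes the value after the step. The derivative of $\Psi$ along the direction is $-2\delta^2$, so (2) is Armijo's condition with constant $\sigma/2$. The default step satisfies it with $\sigma=1$ [10, Lemma 20]. Clearly $K_*\le K_\sigma\le K_1$.

Throughout, $\psi$ is twice continuously differentiable and

$$\psi''\ge1,\qquad \psi''\text{ is nonincreasing},\qquad v\psi''(v)\ge\psi'(v).\tag{3}$$

We say that $\psi$ has *order* $q\ge1$ if $|\psi'(v)|=O(v^{-q})$ on $(0,1]$. The kernel $\psi_{\cot}$ satisfies (3) by [10, Lemma 5]. It has order $2$, because $v^2\psi_{\cot}'(v)\to-4/\pi^2$ as $v\to0$. The kernels $\psi_q$ given by $\psi_q'(v)=v-v^{-q}$ also satisfy (3) and have order $q$. The logarithmic kernel is $\psi_1$, for which (1) is the classical Nesterov–Todd direction.

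Figure 1 summarizes the results. The hardness statements hold for each fixed $\theta$, $\sigma$ and $\eta>0$, and for any prescribed accuracy $\epsilon\in[1/n,n/10]$. In the first three rows the start is on the central path and $\tau\in[1,n]$ is arbitrary. The last row uses an off-center start and $\tau\in[n^{2/3},n]$.

| Kernel | Quantity | Factor achieved by the default step | NP-hard factor |
|---|---|---|---|
| $\psi_{\cot}$ | $K_\sigma$ | $O(n^{3/4})$ | $n^{3/4-\eta}$ |
| $\psi_q$, $q>1$ fixed | $K_\sigma$ | $O(n^{\frac{q+1}{2q}})$ | $n^{\frac{q+1}{2q}-\eta}$ |
| $\psi_1$ | $K_*$ | $O(n)$ | $n^{1-\eta}$ |
| $\psi_{\cot}$ | $K_*$ | $O(n^{3/4})$ | $n^{1/3-\eta}$ |

**Fig. 1** Approximating the least number of iterations

In the first three rows, the exponent of the known iteration bound is therefore also the exact exponent of approximability. Unless P = NP, no polynomial-time planning of the steps can guarantee a smaller one, even on instances that have a very short run.

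The closest published results known to us concern the simplex method. De Loera, Kafer and Sanità [6] showed that shortest monotone paths are NP-hard to approximate within a factor below two. Cardinal and Steiner [4] extended this to every constant factor, and Black and Steiner [3] proved NP-hardness of the exact problem on simple polytopes.

For interior-point methods in linear optimization, Todd and Ye [15] proved an $\Omega(n^{1/3})$ lower bound for long-step methods. Mut and Terlaky [12] proved an $n^{1/2-\eta}$ bound for a predictor-corrector method, and Allamigeon et al. [1] showed that log-barrier methods are not strongly polynomial. Those papers exhibit instances that need many iterations. Our question is whether one can recognize the instances that need few.

Three ingredients of our construction have precedents. Repeating constraints to give them weight comes from the redundant Klee–Minty cubes [7]. Our gates realize the smoothed maximum familiar from complementarity problems [5]. The curved boundary of the semidefinite cone was used to stall affine-scaling methods in [11].

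The reduction works as follows. A slightly longer step leaves a small centrality error in one block of the iterate, and these errors store a truth assignment. Later blocks test the assignment. If it fails, one block must travel a long way beside a parabolic boundary, which takes many steps.

Section 2 reduces the algorithm to a scalar recursion and builds the instances. Section 3 follows the algorithm on them. Section 4 derives the bounds, and Section 5 lists what remains open.

## 2 Properties of the search direction

Implied constants depend only on $\psi$, $\theta$ and $\sigma$.

### 2.1 Technical results

Put $L=\psi''(1/2)$. For the current value $\mu\le1$ define

$$\varphi(w)=-\mu v\psi'(v),\qquad v=\sqrt{w/\mu}.$$

**Lemma 1** *The following hold.*

(a) *$\frac12(v-1)^2\le\psi(v)\le\frac12\psi'(v)^2$. In particular, $\Psi\le2\delta^2$.*

(b) *If $\Psi\le n$ before an update of $\mu$, then $\Psi=O(n)$ after it.*

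(c) *If $w\ge\mu/4$, then $|\varphi(w)|\le Lw$ and $|\varphi'(w)|\le L$.*

(d) *Let $0<\alpha\le1/(2L)$ and $G(w)=w+\alpha\varphi(w)$. If $\mu/4\le w\le w'$, then $G(w)\ge w/2$ and $1\le G(w')/G(w)\le w'/w$.*

*Proof* Part (a) follows by integrating $\psi''\ge1$, as in [10, Lemma 9].

An update multiplies $V$ by $\beta=(1-\theta)^{-1/2}$. If $\beta v\le1$, then $\psi(\beta v)\le\psi(v)$. Otherwise $\psi(\beta v)\le L\beta^2v^2/2=O(1+\psi(v))$ by (a). Summing over the eigenvalues gives (b).

For $v\ge1/2$ we have $|\psi'(v)|\le L|v-1|\le Lv$. Since

$$\frac{\varphi(w)}w=-\frac{\psi'(v)}v,\qquad \varphi'(w)=-\frac12\Big(\frac{\psi'(v)}v+\psi''(v)\Big),$$

we obtain (c). Hence $G$ is increasing and $G(w)\ge w/2$. The last condition in (3) makes $G(w)/w$ nonincreasing, which proves (d). □

A *block system* consists of finitely many affine maps $X_j$ from a Euclidean space to $\mathbf S^2$, coefficients $c_j>0$, integer multiplicities $m_j\ge1$, and a point $z^0$ at which all $X_j$ are positive definite. For an affine map $f$, we write $\Delta f$ for its linear part evaluated at $\Delta z$. With $\operatorname{adj}$ denoting the adjugate, put

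$$S_j=c_j\operatorname{adj}X_j,\qquad w_j=c_j\det X_j,\qquad Q_j=c_j\det\Delta X_j.$$

We call $w_j$ the *weight* of block $j$. Note that $X_jS_j=w_jE$. The system is *balanced* if the quadratic form $\sum_jm_jQ_j$ vanishes identically.

Let $X(z)$ and $S(z)$ be block diagonal, with $m_j$ copies of $X_j(z)$ and $S_j(z)$ respectively. Their order is $n=2\sum_j m_j$. Let $\mathcal L\subseteq\mathbf S^n$ be the range of the linear part of $X(\cdot)$. We define an SDO instance by taking a basis $A_1,\dots,A_m$ of $\mathcal L^\perp$ and setting

$$X^0=X(z^0),\qquad C=S^0=S(z^0),\qquad y^0=0,\qquad b_i=A_i\bullet X^0.$$

**Lemma 2** *Let the system be balanced and let all $X_j(z)\succ0$. Then $(X(z),S(z))$ is strictly feasible, and block $j$ of $V$ is $v_jE$ with $v_j=\sqrt{w_j/\mu}$. If*

$$\nabla w_j(z)^T\Delta z=\varphi(w_j)\quad\text{for all }j,\tag{4}$$

*then the pair $(\Delta X,\Delta S)$ induced by $\Delta z$ is the search direction (1).*

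*Proof* On $\mathbf S^2$ the bilinear form $H\bullet\operatorname{adj}H'$ is symmetric, and $H\bullet\operatorname{adj}H=2\det H$. By balance and polarization, the linear part of $S(\cdot)$ takes its values in $\mathcal L^\perp$. This gives feasibility and the first two equations of (1).

In block $j$ we have $P=X_j/\sqrt{w_j}$ and $V=v_jE$. For matrices of order two,

$$X\operatorname{adj}(H)X=(\operatorname{adj}X\bullet H)X-(\det X)H.$$

Therefore

$$\Delta X_j+P\Delta S_jP=\frac{\nabla w_j^T\Delta z}{w_j}X_j.$$

By (4), this equals $-\sqrt\mu\,\psi'(v_j)P$, as the third equation requires. □

**Lemma 3** *In the situation of Lemma 2, a step of size $\alpha$ gives*

$$w_j^+=w_j+\alpha\varphi(w_j)+\alpha^2Q_j,\qquad Q_j\le\frac{\varphi(w_j)^2}{4w_j}.\tag{5}$$

*If the new point is strictly feasible, then*

$$\sqrt{w_j^+}\le\sqrt{w_j}-\tfrac\alpha2\sqrt\mu\,\psi'(v_j).\tag{6}$$

*If, in addition, $\alpha\le1/L$ and $v_j,v_j^+\ge1/2$ for all $j$, then (2) holds with $\sigma=1$.*

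*Proof* The matrix $X_j^{-1}\Delta X_j$ has real eigenvalues $\nu_1,\nu_2$, with sum $\varphi(w_j)/w_j$ and product $Q_j/w_j$. Also $w_j^+=w_j(1+\alpha\nu_1)(1+\alpha\nu_2)$. This gives (5). After a strictly feasible step both factors are positive, and the arithmetic-geometric mean inequality gives (6).

Put $r_j=-\psi'(v_j)$, $\bar v_j=v_j+\alpha r_j/2$ and $d_j=r_j^2/4-Q_j/\mu\ge0$. Then $(v_j^+)^2=\bar v_j^2-\alpha^2d_j$ and $\bar v_j\ge v_j^+\ge1/2$. The function $u\mapsto\psi(\sqrt u)$ has Lipschitz constant $L/2$ on $[1/4,\infty)$. Thus

$$\psi(v_j^+)\le\psi(\bar v_j)+\tfrac L2\alpha^2d_j\le\psi(v_j)-\tfrac\alpha2r_j^2+\tfrac L8\alpha^2r_j^2+\tfrac L2\alpha^2d_j.$$

We have $\sum2m_jr_j^2=4\delta^2$, and balance gives $\sum2m_jd_j=\delta^2$. Summing yields $\Psi^+\le\Psi-2\alpha\delta^2+L\alpha^2\delta^2$. □

### 2.2 Three kinds of blocks

Each block introduces one new coordinate of $z$.

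The *clock* has coordinate $\zeta$, matrix $\zeta E$ and coefficient $1$. Initially $\zeta=1$. Its weight is $\zeta^2$, and (4) reads

$$\Delta\zeta=-\tfrac12\sqrt\mu\,\psi'(\zeta/\sqrt\mu).\tag{7}$$

A *gate* has an input $\ell$, which is an affine function of earlier coordinates with initial value $\ell^0\le-2$. Its coordinate is $x$, its coefficient is $1$, and its matrix is $\operatorname{diag}(x,s)$, where

$$s=x-\lambda\ell,\qquad\lambda=1-(\ell^0)^{-2}\in[\tfrac34,1).$$

Initially $x=1/|\ell^0|$ and $s=|\ell^0|$, so the weight $w=xs$ starts at $1$. At strictly feasible points,

$$x+s=\sqrt{\lambda^2\ell^2+4w},\qquad\min(x,s)\le\sqrt w.$$

We have $Q=\Delta x\Delta s$, and (4) gives

$$\frac{\Delta x}x=\kappa+\frac{s}{x+s}\frac{\varphi(w)}w,\qquad\frac{\Delta s}s=-\kappa+\frac{x}{x+s}\frac{\varphi(w)}w,\qquad\kappa=\frac{\lambda\Delta\ell}{x+s}.\tag{8}$$

In particular, $|\kappa|\le|\Delta\ell|/|\ell|$ when $\ell\ne0$.

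A *parabolic block* has an affine input $a$, a coefficient $c>0$, a coordinate $u$, and the matrix $\begin{pmatrix}1&a\\a&u\end{pmatrix}$. Here $w=c(u-a^2)$ and $Q=-c(\Delta a)^2$. Any positive initial weight can be obtained by choosing the initial value of $u$.

For these blocks the system (4) is triangular, with positive diagonal entries $2\zeta$, $x+s$ and $c$. It is therefore solvable. By Lemma 2, every run on a balanced system of such blocks stays in the family $(X(z),S(z))$ and obeys (5).

### 2.3 The instances

Let $F$ be a 3-CNF formula with $k$ variables and at most $k$ clauses. By adding unused variables, we may assume that $k$ exceeds any constant depending on $\psi,\theta,\sigma$. Let $M\ge k^3$ and $1\le J\le M$ be integers. The instance $I(F,M,J)$ has the blocks listed below. We have not tried to keep the powers of $k$ small.

1. **Clock.** Its multiplicity is $M^2k^{99}$. We write $t=k^9(1-\zeta)$.

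2. **Memory gates and test gate.** For $1\le i\le k$, the memory gate $(x_i,s_i)$ has input $t-ik^2$. The test gate $(x_0,s_0)$ has input $t-k^6$. Each has multiplicity $M^2k^{66}$.

3. **Literal gates.** For $1\le i\le k$, the gate $(x_i',s_i')$ has multiplicity $M^2k^{33}$ and input
$$\ell_i'=k^4\big(1-\tfrac12k^{-2}-k^6s_i\big).$$
For a literal $l$ of variable $i$, put $\xi_l=x_i'$ if $l$ is positive and $\xi_l=s_i'$ otherwise.

4. **Wall gates.** Call the test gate and the literal gates *guarded*. The *walls* are the following affine functions:
$$g=k-x_0-s_0-\sum_{l\in\Gamma}\xi_l\quad\text{for each clause }\Gamma,\tag{9}$$
$$g=x+s-k^{14}\quad\text{for each guarded gate }(x,s),\tag{10}$$
$$g=\zeta-\rho x-s/\rho\quad\text{for each guarded gate }(x,s).\tag{11}$$
In (11), $\rho$ ranges over the integer powers of two in $[k^{-15},k^{15}]$. The number $W$ of walls satisfies $2\le W\le k^2$, and initially each wall is at most $-1$. For each wall there is a gate with input $Mg$ and multiplicity $1$.

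5. **Penalty blocks.** Let $a$ be the average of the coordinates $x$ of the wall gates. For $1\le j\le J$ there is a parabolic block with input $a$, coefficient $1/J$ and multiplicity $1$. Its weight $p_j$ starts at $2j-1$.

It remains to balance the system.

**Lemma 4** *The form $\widehat Q=\sum m_jQ_j$, summed over the blocks in items 1–5, is positive semidefinite.*

*Proof* Put $R=k^{33}$ and $N_0=(\Delta\zeta)^2$. Let $N_1,N_2,N_3$ be the sums of $(\Delta x)^2+(\Delta s)^2$ over the gates in items 2, 3 and 4 respectively. Let $I_1,I_2,I_3$ be the corresponding sums of $(\lambda\Delta\ell)^2$. The coefficient vector of a wall has squared norm at most $3k^{30}$. The definitions of the inputs therefore give

$$I_1\le\tfrac R2N_0,\qquad I_2\le\tfrac R2N_1,\qquad I_3\le\tfrac R2M^2(N_0+N_1+N_2).$$

Also $2(\Delta a)^2\le N_3$, because $W\ge2$. Since $2\Delta x\Delta s=(\Delta x)^2+(\Delta s)^2-(\lambda\Delta\ell)^2$, we have

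$$2\widehat Q=2M^2R^3N_0+M^2R^2(N_1-I_1)+M^2R(N_2-I_2)+N_3-I_3-2(\Delta a)^2.$$

After inserting the bounds, each $N_i$ has a nonnegative coefficient. □

The form $\widehat Q$ is rational and involves only the clock and gate coordinates, of which there are at most $2k^2$. Symmetric Gaussian elimination gives

$$\widehat Q=M^2k^{96}\sum_i c_i(\Delta a_i)^2,$$

with at most $2k^2$ terms, positive rational $c_i$, and rational linear forms $a_i$.

6. **Balancing blocks.** For each term there is a parabolic block with input $a_i$, coefficient $c_i$, multiplicity $M^2k^{96}$ and initial weight $1$.

The resulting system is balanced. Its SDO data are rational, do not depend on $\psi,\theta,\tau,\epsilon$, and can be computed in time polynomial in $n$. Counting blocks gives

$$2M^2k^{99}\le n\le3M^2k^{99}.\tag{12}$$

If $J=1$, then $X^0S^0=E$. In general the initial value of $\Psi$ is $O(J^2)$.

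## 3 Analysis of the algorithm

We apply Algorithm 1 to $I(F,M,J)$. We assume that $1/n\le\epsilon\le n/10$, that $1\le\tau\le n$, and that the initial value of $\Psi$ is at most $\tau$.

**Lemma 5** *The clock has the following properties.*

(a) *If $\zeta\ge\sqrt\mu$, then $\frac12(\zeta-\sqrt\mu)\le-\Delta\zeta\le\frac L2(\zeta-\sqrt\mu)$.*

(b) *In a step starting with $0\le t\le2k^6$, we have $\Delta t=\Theta(k^9)$. Hence the sizes of any initial sequence of steps that stays in this range sum to $O(k^{-3})$.*

(c) *An outer iteration with $\mu\le1/10$ can only end with $t>2k^6$.*

*Proof* Part (a) follows from (7), since $1\le\psi''\le L$ on $[1,\infty)$. Every step has $\mu\le1-\theta$, and in (b) we have $1-2k^{-3}\le\zeta\le1$. So (b) follows from (a).

By (12), the clock supplies at least half of the eigenvalues of $V$. Thus $\Psi\le n$ implies $\psi(\zeta/\sqrt\mu)\le2$, and Lemma 1(a) gives $\zeta\le3\sqrt\mu$. For $\mu\le1/10$ this is less than $1-2k^{-3}$. □

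### 3.1 Satisfiable formulas

**Theorem 6** *If $F$ is satisfiable and $M\le2^k$, then $K_1\le k^{48}$.*

*Proof* Fix a satisfying assignment $\chi\in\{0,1\}^k$. For each $i$ with $\chi_i=1$, the step from the first iterate with $t\ge ik^2$ is a *marking step*, whose size is defined by $\alpha\Delta t=2/k$. All other steps are *short* and have $\alpha=k^{-45}$.

By Lemma 5, the marking step for $i$ starts at $t=ik^2+O(k^{-36})$ and has $\alpha=\Theta(k^{-10})$. Moreover, $t$ is nondecreasing and $\sqrt\mu\le\zeta\le1$ throughout.

Define the error of a step as $e=\alpha^2\max_j|Q_j|/w_j$. We prove by induction over the first $k^{48}$ steps that the iterates are strictly feasible, that

$$w_j\ge\tfrac34\zeta^2\ \text{ for all blocks},\qquad w_j\le2\zeta^2\ \text{ for all gates},\tag{13}$$

and that

$$e=O(k^{-52})\ \text{ for short steps},\qquad e=O(k^{-2})\ \text{ for marking steps}.\tag{14}$$

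Initially (13) holds, and updates of $\mu$ do not affect it. Assume the assertions up to the current iterate. By (13) and Lemma 1(c), formula (8) becomes

$$\Delta x/x=\kappa+O(1),\qquad\Delta s/s=-\kappa+O(1).\tag{15}$$

*Step 1: the memory gates store $\chi$.* Suppose $t\le2k^6$, and sum (5) for memory gate $i$ over the preceding steps. The terms $\alpha\varphi$ contribute $O(k^{-3})$ by Lemma 5(b). The terms $\alpha^2Q$ from short steps contribute $O(k^{-4})$ by (14).

In a marking step for another variable, $|t-ik^2|\ge k^2/2$. Hence $\alpha\kappa=O(k^{-3})$, and that step has $\alpha^2Q=O(k^{-6})$.

If gate $i$ has its own marking step, it therefore enters that step with weight $1+O(k^{-3})$ and with $x_i+s_i=2+O(k^{-3})$. Its factor $\lambda$ is $1-O(k^{-4})$, so $\alpha\kappa=k^{-1}(1+O(k^{-3}))$. By (15), $\alpha^2Q=-k^{-2}+O(k^{-5})$. Consequently

$$x_is_i=1-\chi_ik^{-2}+O(k^{-3})\qquad\text{if }k^4\le t\le2k^6.\tag{16}$$

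*Step 2: the walls are negative.* Write a wall as $g=g_1-g_2$, where $g_1$ collects the positive terms displayed in (9)–(11). We claim that

$$g_2\ge\tfrac32g_1,\qquad g\le-\zeta/2.\tag{17}$$

For (11) this follows from $\rho x+s/\rho\ge2\sqrt{xs}\ge\sqrt3\,\zeta$.

For (10), the range $0\le t\le k^9$ gives $x_0+s_0\le k^9+3$ and $s_i\le k^3+2$ for $i\ge1$. Hence $x_i'+s_i'\le2k^{13}$, and (17) follows.

Consider (9). If $|t-k^6|\ge3k$, then $x_0+s_0\ge2k$, which suffices. Otherwise $x_i=k^6(1+O(k^{-3}))$ for $i\ge1$, and (16) gives

$$\ell_i'=(\chi_i-\tfrac12)k^2+O(k).$$

Every true literal then has $\xi_l\ge k^2/4$. Each clause contains one, so (17) holds again.

*Step 3: the error of the next step.* Let $\omega$ be the largest of $1$, $|\Delta\zeta|/\zeta$, and the ratios $|\Delta x|/x$ and $|\Delta s|/s$ for the memory, test and literal gates.

All these gates have $x+s\ge1/2$. For $\zeta\ge1/2$ this follows from (13). For $\zeta<1/2$ we have $t>k^9/2$ and $s_i=O(k^{-9})$, so all their inputs exceed $1$.

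Now $\Delta t=O(k^9)$ by Lemma 5(a), and (8) gives $\Delta s_i=O(k^9)$. Thus $\Delta\ell_i'=O(k^{19})$, and

$$\omega=O(k^{19}).\tag{18}$$

For a marking step we need a better estimate. The memory and test gates have $\alpha\kappa=O(1/k)$. Since $t\le k^3+1$, we also have $x_i\le k^3+3$, and so $k^6s_i\ge2$ for $i\ge1$. For literal gate $i$ it follows that

$$|\kappa|\le|\Delta\ell_i'|/|\ell_i'|\le2|\Delta s_i|/s_i.$$

Therefore

$$\alpha\omega=O(1/k)\quad\text{in a marking step}.\tag{19}$$

By (17), every wall satisfies $|\Delta g|\le\omega(g_1+g_2)\le5\omega|g|$. So the ratios (15) are $O(\omega)$ for wall gates too. Hence the clock and all gates have $|Q_j|/w_j=O(\omega^2)$.

A wall gate has $s\ge\frac38M\zeta$, and thus $x\le\zeta$ by (13). It follows that $\Delta a=O(\omega\zeta)$, so the penalty blocks also have $|Q_j|/w_j=O(\omega^2)$.

Penalty blocks contribute nonpositive terms to $\widehat Q$. Thus (5), (13) and Lemma 1(c) give $\widehat Q=O(n\zeta^2)$. A balancing block therefore has

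$$|Q_j|\le\frac{\widehat Q}{M^2k^{96}}=O(k^3w_j).$$

Altogether $e=O(\alpha^2(\omega^2+k^3))$, and (18) and (19) give (14). The constants obtained here come from (13) and (17) alone, so they do not grow during the induction.

*Step 4: the next iterate.* By (5) and (14), all weights stay positive along the step. Hence the new iterate is strictly feasible.

With $G$ as in Lemma 1(d), every block, including the clock, satisfies $w_j^+=G(w_j)(1+O(e))$. That lemma gives

$$\log\frac{w_j^+}{(\zeta^+)^2}=\vartheta_j\log\frac{w_j}{\zeta^2}+O(e)\qquad\text{for some }\vartheta_j\in[0,1].$$

These logarithms start at zero for gates, and at nonnegative values for all blocks. The errors sum to at most $k^{48}O(k^{-52})+kO(k^{-2})=O(1/k)$. This proves (13) at the new iterate and completes the induction.

*Step 5: the length.* By (13) and Lemma 3, all these steps satisfy (2) with $\sigma=1$. Lemma 1(a) then gives $\Psi^+\le(1-\frac12k^{-45})\Psi$. By Lemma 1(b), an outer iteration has $O(k^{45}\log n)$ steps.

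There are $O(\log n)$ outer iterations, and $\log n=O(k)$. The algorithm therefore stops after $O(k^{47})<k^{48}$ steps. □

### 3.2 Unsatisfiable formulas

Consider an arbitrary run. By Lemma 5(c), it has a first iterate with $t\ge k^6$. Shorten the step leading to that iterate so that it ends at $t=k^6$, and discard the later steps. The shortened step is still strictly feasible.

We obtain points $z^0,\dots,z^N$ and step sizes $\alpha_0,\dots,\alpha_{N-1}$, where $N$ is at most the length of the run. By Lemma 5(b),

$$\sum_{\nu<N}\alpha_\nu=O(k^{-3}).\tag{20}$$

Let $a^\nu$ be the input of the penalty blocks at $z^\nu$.

**Lemma 7** *If $F$ is unsatisfiable, then*

$$N\sum_{\nu<N}(a^{\nu+1}-a^\nu)^2\ge\frac{M^2}{64k^4}.$$

*Proof* We first show that some wall exceeds $1/4$ at one of the points $z^\nu$. Suppose that none does.

At each of these points $\zeta\ge3/4$. By (10) and (11), a guarded gate satisfies $x+s\le k^{14}+1$, and $\rho x+s/\rho\ge1/2$ for all allowed $\rho$. By symmetry assume $x\ge s$. Taking $\rho=1$ gives $x\ge1/4$. Hence some allowed $\rho$ has $1/8<\rho x\le1/4$. Then $s/\rho\ge1/4$, and so $xs\ge1/32$.

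Since $\mu\le1$, inequality (6) now shows that the square root of a guarded weight increases by at most $\frac12|\psi'(32^{-1/2})|\alpha_\nu$ in step $\nu$. By (20), all guarded weights at $z^N$ are at most $4$.

At $z^N$ the test gate has input zero, so $x_0=s_0\le2$. Declare variable $i$ true if $x_i'\ge s_i'$, and false otherwise. Every false literal has $\xi_l\le2$. This assignment violates some clause, and the wall of that clause is at least $k-10>1/4$. This is a contradiction.

At a point where some wall exceeds $1/4$, its gate has $x>\lambda Mg>M/6$. There $a>M/(6k^2)$, whereas $a^0\le1$. Hence $a^\nu-a^0\ge M/(8k^2)$ for some $\nu$. The Cauchy–Schwarz inequality completes the proof. □

## 4 Iteration bounds

### 4.1 Lower bounds for the number of inner iterations

We keep the assumptions of Section 3.

**Theorem 8** *Let $F$ be unsatisfiable.*

(a) *If $J=1$ and $\psi$ has order $q$, then $K_\sigma=\Omega\big(n^{\frac{q+1}{2q}}k^{-103}\big)$.*

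(b) *If $J=1$ and $\psi$ has order $1$, then $K_*=\Omega(nk^{-103})$.*

(c) *If $J=\lfloor M^{2/3}\rfloor$, then $K_*=\Omega(n^{1/3}k^{-37})$.*

*Proof* Truncate a run as in Section 3.2. By (5), the penalty weights satisfy

$$p_j^{\nu+1}=p_j^\nu+\alpha_\nu\varphi(p_j^\nu)-\frac{(a^{\nu+1}-a^\nu)^2}{J},\tag{21}$$

where $\varphi$ is taken at the value of $\mu$ used in step $\nu$. For $J=1$, positivity of $p_1^N$ gives

$$\sum_{\nu<N}(a^{\nu+1}-a^\nu)^2\le1+\sum_{\nu<N}\alpha_\nu\varphi(p_1^\nu).\tag{22}$$

If $\psi$ has order $1$, then $\varphi$ is bounded above by a constant. The right side of (22) is then $O(1)$ by (20). Lemma 7 and (12) give (b), and also (a) for $q=1$.

For $q>1$, put $\gamma=(q-1)/(2q)$ and $v=\sqrt{p_1/\mu}$. If $v\ge1$, then $\varphi(p_1)\le0$. If $v<1$, the order condition gives $v=O(|\psi'(v)|^{-1/q})$. Since $|\psi'(v)|\le2\delta$, we obtain

$$\varphi(p_1)\le v|\psi'(v)|=O(\delta^{2\gamma}).$$

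By Lemma 5(c), the $N$ steps belong to $O(1)$ outer iterations. Summing (2) and using Lemma 1(b), we get $\sum\alpha_\nu\delta_\nu^2=O(n)$. Shortening the last step has only decreased this sum. Hölder's inequality and (20) give

$$\sum\alpha_\nu\delta_\nu^{2\gamma}\le\Big(\sum\alpha_\nu\Big)^{1-\gamma}\Big(\sum\alpha_\nu\delta_\nu^2\Big)^\gamma=O(n^\gamma).$$

So the left side of (22) is $O(n^\gamma)$. Lemma 7 and (12) prove (a).

For (c), call a penalty block *intact* at $z^\nu$ if its weight is at least $1$ at all of $z^0,\dots,z^\nu$. Initially all are intact. Suppose that blocks $i<j$ are intact at $z^\nu$. The last term of (21) is the same for both, so Lemma 1(c) and (20) give

$$p_j^{\nu+1}-p_i^{\nu+1}\ge2\prod_{h\le\nu}(1-L\alpha_h)\ge1.$$

Since $p_i^{\nu+1}>0$, block $j$ remains intact. Thus in each step only the intact block of lowest index can lose that property.

If $N<J$, block $J$ is therefore intact throughout. Then $\varphi(p_J^\nu)\le0$ for all $\nu$, and (21) gives $\sum(a^{\nu+1}-a^\nu)^2\le2J^2$. By Lemma 7, in all cases

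$$N\ge\min\Big\{J,\frac{M^2}{128k^4J^2}\Big\}=\Omega(M^{2/3}k^{-4}).$$

Now apply (12). □

### 4.2 Hardness of choosing the step sizes

**Theorem 9** *Fix a kernel satisfying (3), $\theta\in(0,1)$, $\sigma\in(0,1]$ and $0<\eta<1/6$. Prescribe any $\tau=\tau(n)\in[1,n]$ and $\epsilon=\epsilon(n)\in[1/n,n/10]$. Given rational SDO data and a rational starting point, it is NP-hard to distinguish $K_1\le n^\eta$ from each of the following alternatives:*

(a) *$K_\sigma\ge n^{\frac{q+1}{2q}-\eta}$, if $\psi$ has order $q$;*

(b) *$K_*\ge n^{1-\eta}$, if $\psi$ has order $1$;*

(c) *$K_*\ge n^{1/3-\eta}$, if $\tau\ge n^{2/3}$.*

*In (a) and (b), one may require $X^0S^0=E$.*

*Proof* We reduce from 3-SAT. Take $M=k^r$ with $r=\lceil52/\eta\rceil$. For large $k$ we have $k^3\le M\le2^k$. By (12), $n$ is polynomial in $k$ and $k^{104}\le n^\eta$.

Take $J=1$ for (a) and (b), and $J=\lfloor M^{2/3}\rfloor$ for (c). In the last case the initial proximity is $O(M^{4/3})$, which is at most $n^{2/3}\le\tau$ by (12). Theorems 6 and 8 give the stated gaps. □

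The loss $n^\eta$ becomes polylogarithmic under the Exponential Time Hypothesis. Take $M=2^{\lceil\sqrt k\rceil}$, so that $n=2^{O(\sqrt k)}$ and $k\le(\log_2n)^2$. For a kernel of order $q$, suppose a polynomial-time algorithm could distinguish

$$K_1\le(\log_2n)^{96}\qquad\text{from}\qquad K_\sigma\ge n^{\frac{q+1}{2q}}(\log_2n)^{-208}.$$

It would decide $F$ in time $2^{O(\sqrt k)}$. By the sparsification lemma [9], this contradicts the hypothesis.

### 4.3 Sharpness

We use the following published bounds. For $\tau\ge1$ the default step satisfies (2) with $\sigma=1$. An outer iteration whose proximity just after the update is $\Psi_0$ then takes

- $O(\Psi_0^{3/4})$ steps for $\psi_{\cot}$ [10, Lemma 20 and Theorem 23];
- $O(\Psi_0^{(q+1)/(2q)})$ steps for $\psi_q$, with $q\ge1$ fixed [2, 8, 14].

**Theorem 10** *Let $\beta=3/4$ for $\psi_{\cot}$, and $\beta=(q+1)/(2q)$ for $\psi_q$. Fix $\theta$ and $\sigma$, and let $1\le\tau\le n$.*

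(a) *On every instance and for every $\epsilon>0$, the default run has length $O(n^\beta K_*)$.*

(b) *Let $\tau$ and $\epsilon$ be prescribed as in Theorem 9, and let $\eta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number between $K_\sigma$ and $n^{\beta-\eta}K_\sigma$. In particular, none always lists the step sizes of a run satisfying (2) of length at most $n^{\beta-\eta}K_\sigma$.*

(c) *For the logarithmic kernel, (b) also holds for $K_*$ and arbitrary runs.*

*Proof* Choose $v_->0$ such that $\psi(v)>2$ for $v<v_-$. If $\Psi\le n$, at least half of the eigenvalues of $V$ are at least $v_-$. After a constant number of updates without a step, these eigenvalues exceed $3$, and then $\Psi>n$ by Lemma 1(a).

Applying this to a shortest run shows that there are $O(K_*+1)$ outer iterations. Their number is the same in every run. By Lemma 1(b) and the quoted bounds, each costs the default run $O(n^\beta)$ steps. This proves (a) when $K_*\ge1$. If $K_*=0$, the inner loop is never entered in any run.

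Parts (b) and (c) follow from Theorem 9, applied with $\min\{\eta/3,1/7\}$ in place of $\eta$. □

Theorem 8 does not require $M\le2^k$. Fixing an unsatisfiable formula and letting $M\to\infty$ therefore also gives an unconditional statement. For $\psi_{\cot}$ and $\epsilon=n/10$, there are instances with a central start on which $K_\sigma=\Theta(n^{3/4})$.

## 5 Conclusion

For the large-update method of [10], the exponent $3/4$ is exactly the exponent to which the best sequence of Armijo steps can be approximated, unless P = NP. The default step already attains it. For the classical Nesterov–Todd direction the corresponding exponent is $1$, and no Armijo condition is needed.

For the cotangent kernel with arbitrary positive steps, our bounds leave the exponent between $1/3$ and $3/4$. The construction uses parabolic blocks and equal primal and dual step sizes. It therefore does not settle the corresponding questions for linear optimization or for separate primal and dual steps.
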